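\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Resource Leveling with an Uncertain Level:\\ Common optima and a tight logarithmic price for UET jobs with precedence constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with unit execution times (UET), unit resource consumptions and precedence constraints are to be scheduled before a deadline, so as to maximize the resource use that fits under a resource level. This paper asks what is lost when the schedule must be fixed before the level is known.

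Level two turns out to cost nothing: any feasible schedule can be made optimal for levels one and two, in polynomial time, without getting worse at any other level. By contrast, any two larger levels can conflict. A finite set of levels therefore has a common optimal schedule in every instance if and only if it contains at most one level above two.

Suppose next that the level is drawn from a known distribution on a finite set $\Lambda$. The worst-case ratio between the best expected values with and without advance knowledge of the level is determined for every $\Lambda$, up to absolute constant factors. It is the number of intervals $[2^i,2^{i+1})$ that meet $\Lambda$. For $n$ jobs and unrestricted levels, it is $\Theta(\log n)$. The lower bound encodes Cauchy random walks in precedence constraints.
\end{abstract}

\section{Introduction}

In resource leveling, a project may exceed its base capacity, called the resource level, and pays for the excess. The schedule is often published before this capacity is settled, for instance before the size of the regular team is known. One would then like a schedule that suits several levels at once. This work studies when such a schedule exists and how much is lost when it does not.

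\paragraph{Related works}
The starting point is the work of \citet{BBCE}. For UET jobs with unit consumptions, precedence constraints and a deadline, they maximize the resource use under level two in polynomial time, by extending the matching method of \citet{FKN}. They observe in their conclusion that this objective leaves peaks uncontrolled. Deciding whether the peak can be kept below a fixed bound has since been shown to be polynomial \citep{OpenAI,Jansen}. Each of these results concerns a single known level. Uncertainty in resource leveling has been considered for other data, such as job durations \citep{LD}.

Simultaneous optimization is well understood in some neighboring settings. For independent UET jobs with time windows, one schedule is optimal for all levels, by the theory of semi-matchings \citep{HLLT}. In single-sink network design, \citet{GE} seek one tree for all concave costs, which they decompose into the functions $\min(L,\cdot)$ used below. There, a constant factor can be achieved \citep{GP}. The corresponding question for leveling under precedence constraints does not seem to have been raised.

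The lower bound of this work borrows an idea from pursuit games. \citet{ARSSV} show that a randomly jumping rabbit can delay its capture on a cycle by a logarithmic factor. \citet{BPPSW} obtain this factor with a Cauchy walk and deduce optimal Kakeya sets. The estimate needed here is of a different form: it bounds the sum of the square roots of the occupation numbers of a Cauchy walk under an arbitrary monotone drift.

\paragraph{Contributions}
All results concern UET jobs with unit consumptions, arbitrary precedence constraints and a deadline.

The first result strengthens the polynomiality theorem of \citet{BBCE}. An optimal schedule for levels one and two can be reached in polynomial time from \emph{any} feasible schedule, with no loss at \emph{any} level (Theorem~\ref{th:free}). In particular, minimum overload at level two is always compatible with minimum peak. This leads to a characterization of the sets of levels that always have a common optimal schedule (Theorem~\ref{th:compatible}).

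The second result measures the loss for all other sets. When the level is random, advance knowledge of it multiplies the best expected resource use under the level by some factor, called the price of uncertainty. The worst-case price is determined up to absolute constants for every finite set of levels, and it is $\Theta(\log n)$ for $n$ jobs (Theorem~\ref{th:price}). The upper bound only requires guessing the level within a factor of two. The substance of the theorem is that, in the worst case, no compromise between levels beats such a guess by more than a constant factor.

\paragraph{Outline}
Section~\ref{sec:notations} defines the problem. Section~\ref{sec:two} deals with level two. Section~\ref{sec:conflict} exhibits conflicts between larger levels. Section~\ref{sec:tight} proves the tight bound on the price. Sections~\ref{sec:summary} and~\ref{sec:conclusion} give a summary and perspectives.

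\section{Problem description and notations}\label{sec:notations}

An instance $I=(G,M)$ consists of an acyclic precedence graph $G$ on a set $J$ of $n\ge1$ jobs and a deadline $M$. The notation $i\prec j$ means that $G$ has a nonempty path from $i$ to $j$. Two distinct jobs are \emph{comparable} if one precedes the other, and \emph{independent} otherwise. A \emph{chain} is a set of pairwise comparable jobs. A \emph{feasible schedule} is a vector $x\in\{0,\dots,M-1\}^J$ such that $x_i<x_j$ whenever $i\prec j$. Every instance is assumed to have one.

The jobs scheduled at time step $\tau$ form a \emph{column}, possibly empty, of size $r_\tau(x)$. For an integer level $L\ge1$, let
\[
F_L(x)=\sum_{\tau=0}^{M-1}\min(L,r_\tau(x)),\qquad F_L^*=\max_{x\text{ feasible}}F_L(x).
\]
The \emph{overload} of $x$ at level $L$ is $n-F_L(x)$. Maximizing $F_L$ is the problem denoted $L\,|\,prec,C_{max}\le M,c_i=1,p_i=1\,|\,F$ by \citet{BBCE}.

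\begin{definition}[price of uncertainty]
Let $\Lambda$ be a finite nonempty set of levels and let $\alpha$ be a probability distribution on $\Lambda$. Set
\[
R(I,\alpha)=\frac{\sum_{L\in\Lambda}\alpha_LF_L^*}{\max_{x\text{ feasible}}\sum_{L\in\Lambda}\alpha_LF_L(x)},\qquad R(\Lambda)=\sup_{I,\alpha}R(I,\alpha).
\]
\end{definition}

The numerator is what a planner obtains when told the level in advance. The denominator is what a planner obtains when told only $\alpha$. Neither is limited in computing time. Note that $R(\Lambda)=1$ exactly when every instance has a schedule that is optimal for all levels of $\Lambda$.

An \emph{octave} is an interval $[2^i,2^{i+1})$ with $i$ a nonnegative integer. Let $\kappa(\Lambda)$ be the number of octaves that meet $\Lambda$.

\section{A polynomial algorithm for level two with no loss at other levels}\label{sec:two}

If $M\ge n$, scheduling the jobs one by one is optimal for every level. It is therefore assumed in this section that $M<n$.

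The values $F_L(x)$ depend only on the multiset of column sizes. A \emph{transfer} replaces two sizes $(a,b)$ by $(a+d,b-d)$, where $0\le d\le b-a$. By concavity, a transfer decreases no $F_L$. If a schedule has an empty column, this column can be deleted and another column can be \emph{split} into two consecutive ones. Splitting preserves feasibility and is a transfer. Since $M<n$, repeated splitting removes all empty columns.

The \emph{independence graph} $\widetilde G$ has vertex set $J$ and an edge for each pair of independent jobs. Let $m^*$ be the size of a maximum matching in $\widetilde G$. Let $m(x)$ be the number of columns of $x$ of size at least two. Taking one pair in each of them gives a matching, so every feasible schedule satisfies
\begin{equation}\label{eq:matching}
F_2(x)\le M+m(x)\le M+m^*.
\end{equation}
The first inequality is an equality when $x$ has no empty column.

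\subsection{Columns of size one}

The following move is a local form of the elementary operation of \citet{BBCE}. They use that operation when $M$ is the length of a critical path, whereas $M$ is arbitrary here.

Let $c$ be alone in its column, and suppose that a later column contains a job independent from $c$. Let $B$ be the first such column. All jobs scheduled strictly between $c$ and $B$ are successors of $c$. Hence a job of $B$ that is independent from $c$ has all its predecessors scheduled before $c$, and it can join the column of $c$.

\begin{definition}[elementary move]
If $B$ consists of two jobs that are both independent from $c$, the \emph{forward move} at $c$ brings both to the column of $c$. Otherwise it brings one job of $B$ that is independent from $c$. The \emph{backward move} is defined by reversing time and precedence.
\end{definition}

The move is \emph{neutral} if $B=\{b,b'\}$, with $b$ independent from $c$ and $b'$ comparable with $c$. It then leaves $b'$ alone and preserves the multiset of column sizes. Any other move changes this multiset in one of three ways:
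\[
\text{(a) }(1,r)\to(2,r-1)\text{ with }r\ge3,\qquad
\text{(b) }(1,1)\to(2,0),\qquad
\text{(c) }(1,2)\to(3,0).
\]

\begin{lemma}\label{lem:chain}
Let $x$ be a feasible schedule with no empty column. In polynomial time, one can either establish that $F_2(x)=F_2^*$, or find a feasible schedule whose multiset of column sizes arises from that of $x$ by one change (a), (b) or (c).
\end{lemma}

\begin{proof}
The procedure below applies elementary moves, starting from $x$, and stops as soon as one of them is not neutral. This gives the second outcome. It remains to show that $x$ is optimal for level two if all the moves tried are neutral.

Add a fictitious job at time $-1$ that precedes all others, and one at time $M$ that follows all others. Call $(c,c')$ a \emph{gap} of a feasible schedule $z$ if $z_c<z_{c'}$ and the following conditions hold, where ``between'' means scheduled strictly between $z_c$ and $z_{c'}$:
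\begin{itemize}
\item[(G1)] $c$ precedes $c'$ and all jobs between, or $c$ is a real job alone in its column;
\item[(G2)] $c'$ follows $c$ and all jobs between, or $c'$ is a real job alone in its column.
\end{itemize}
For a gap of $z$, the procedure builds a chain $Q$ from $c$ to $c'$ with two properties:
\begin{itemize}
\item[(i)] each job of $Q\setminus\{c,c'\}$ lies in a column of size two of $z$;
\item[(ii)] each job between $c$ and $c'$ whose column misses $Q$ is comparable with all jobs of $Q$.
\end{itemize}

The construction is by induction on $z_{c'}-z_c$. If the first alternative holds in both (G1) and (G2), take $Q=\{c,c'\}$. Otherwise, by symmetry, $c$ is alone in its column and is independent from $c'$ or from a job between. Apply the forward move at $c$. It is neutral, so $B=\{b,b'\}$, where $b$ is the job moved and $c\prec b'$.

The column $B$ lies between $c$ and $c'$. Indeed, if it were the column of $c'$, then $c$ would be independent from $c'$, and (G2) would give $|B|=1$.

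In the resulting schedule $z'$, job $b'$ is alone, and $c$ precedes $b'$ and all jobs between $c$ and $b'$. Thus $(c,b')$ and $(b',c')$ are gaps of $z'$. The columns inside these two gaps are the same as in $z$. Let $Q_1$ and $Q_2$ be their chains, and let $Q=Q_1\cup Q_2$. Property (i) is clear. A job between $c$ and $b'$ whose column misses $Q$ is comparable with all of $Q_1$. It therefore precedes $b'$, hence all of $Q_2$. The other side is symmetric, which proves (ii). Each move splits the gap at a new column, so at most one move is tried per column.

Now list in time order the two fictitious jobs and the $\sigma$ real jobs that are alone in $x$. Consecutive jobs of this list form gaps of $x$. Concatenate their chains and delete the fictitious jobs. The resulting chain $Q$ has $\sigma$ jobs in columns of size one and $|Q|-\sigma$ jobs in columns of size two. By the concatenation argument above, every job whose column misses $Q$ is comparable with all of $Q$.

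Consequently, at most $|Q|-\sigma$ jobs are independent from some job of $Q$. In any feasible schedule $y$, the jobs of $Q$ occupy distinct columns, so at least $\sigma$ of them are alone. Hence $F_2(y)\le2M-\sigma=F_2(x)$.
\end{proof}

\subsection{Columns of size at most three}

Change (c) makes the schedule worse, but it frees a time step. The next lemma puts this time step to use. Its shortcut argument comes from Lemma~3 of \citet{BBCE}, which is stated for optimal schedules only.

Two classical results are needed. A matching that is not maximum has an augmenting path \citep{Berge}, which can be found in polynomial time \citep{Edmonds}. The minimum makespan of a set $J'$ of UET jobs on two processors is $|J'|$ minus the size of a maximum matching in its independence graph, and an optimal schedule can be found in polynomial time \citep{FKN}.

\begin{lemma}\label{lem:augment}
Let $z$ be a feasible schedule with an empty column, with all columns of size at most three, and with $m(z)<m^*$. In polynomial time, one can find a feasible schedule $z'$ with all columns of size at most three and $m(z')=m(z)+1$.
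\end{lemma}

\begin{proof}
Call a sequence $(i_0,j_1,i_1,\dots,j_h,i_h,j_{h+1})$ of distinct jobs \emph{augmenting} if:
\begin{itemize}
\item[-] $i_0$ and $j_{h+1}$ lie in two distinct columns of odd size;
\item[-] $\{j_q,i_q\}$ is a column for $1\le q\le h$;
\item[-] $i_q$ and $j_{q+1}$ are independent for $0\le q\le h$.
\end{itemize}
Match one pair in each column of size two or three. This leaves exactly one job unmatched in each odd column, so an augmenting path has its ends in distinct odd columns. Among the jobs of this path that lie in odd columns, two consecutive ones lie in distinct columns. The subpath joining them is an augmenting sequence.

The \emph{span} of the sequence is the smallest interval of time steps containing its jobs. Suppose that the span contains a third odd column, and let $c$ be a job of that column. For some $q$, the jobs $i_q$ and $j_{q+1}$ are scheduled on opposite sides of $c$. By transitivity, $c$ is independent from one of them. Hence $(i_0,\dots,i_q,c)$ or $(c,j_{q+1},\dots,j_{h+1})$ is augmenting. This shortcut strictly decreases $\sum_q|z_{i_q}-z_{j_{q+1}}|$. After at most $nM$ shortcuts, the span contains only two odd columns.

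Let $J'$ be the set of jobs in the span, and let $m'$ be the number of its columns of size at least two. Then $|J'|=2m'+2$. The independence graph of $J'$ has a perfect matching. It consists of the pairs $\{i_q,j_{q+1}\}$, the columns of size two that the sequence avoids, and the two remaining jobs of each end column of size three. Thus $J'$ can be scheduled in $m'+1$ columns of size two. Substitute these for the span. The number of nonempty columns grows by at most one, so the deadline is met once empty columns are deleted.
\end{proof}

\subsection{Algorithm}

\begin{theorem}\label{th:free}
For every instance and every feasible schedule $x$, one can compute in polynomial time a feasible schedule $x'$ such that
\[
F_1(x')=F_1^*,\qquad F_2(x')=F_2^*,\qquad F_L(x')\ge F_L(x)\quad\text{for all }L\ge1.
\]
\end{theorem}

\begin{proof}
Split columns until none is empty, so that $F_1(x)=M=F_1^*$. If no column has size at least three, then $F_2(x)=n$. If $m(x)=m^*$, then $F_2(x)=F_2^*$ by~\eqref{eq:matching}. In both cases, stop. Otherwise apply Lemma~\ref{lem:chain}, and stop if it establishes optimality. If it does not, let $z$ be the schedule it returns. There are four cases.
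\begin{enumerate}
\item The change is (a). It is a transfer that increases $F_2$ by one.
\item The change is (b). Split a column of $z$ of size $r\ge3$ into sizes $1$ and $r-1$. The net change from $x$ is (a).
\item The change is (c) and $x$ has a column of size $r\ge4$. Then so does $z$. Split it into sizes $2$ and $r-2$. The net change from $x$ is the transfer $(1,r)\to(3,r-2)$, which increases $F_2$ by one.
\item The change is (c) and all columns of $x$ have size at most three. Since $m(z)=m(x)<m^*$, Lemma~\ref{lem:augment} applies to $z$. In its output, split columns of size three into sizes two and one for as long as possible. At the end, either no column is empty and $F_2=M+m(x)+1$, or no column has size three and $F_2=n$. Both values exceed $F_2(x)$. Split further until no column is empty. The result has $F_1=M$, and $F_L=n$ for all $L\ge3$.
\end{enumerate}
In each case the new schedule has no empty column, no $F_L$ has decreased, and $F_2$ has increased. The step is therefore repeated at most $n$ times.
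\end{proof}

\begin{corollary}\label{cor:peak}
Every instance has a schedule that minimizes both the peak $\max_\tau r_\tau(x)$ and the overload at level two. Moreover, every schedule that minimizes $\sum_\tau r_\tau(x)^2$ minimizes the overload at level two.
\end{corollary}

\begin{proof}
The peak is the smallest $L$ with $F_L(x)=n$, and $\sum_\tau r_\tau(x)^2=n+2\sum_{L\ge1}(n-F_L(x))$. Both claims now follow from Theorem~\ref{th:free}.
\end{proof}

\section{Conflicts between larger levels}\label{sec:conflict}

The instances of this section and the next are made of blocks that compete for spare time steps.

A \emph{row} is a sequence of nonempty sets of jobs, called \emph{cells} and numbered from $0$, in which every job of a cell precedes every job of the next. A \emph{block} of length $T$ consists of disjoint rows of $T$ cells each, possibly with further arcs from cells numbered $t$ to cells numbered $t+1$. In a feasible schedule, a block extends over $T+s$ time steps from its first job to its last, where $s\ge0$ is its \emph{slack}. A job in a cell numbered $t$ then starts between $t$ and $t+s$ steps after the beginning of the block.

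Blocks are \emph{in series} if all jobs of each block precede all jobs of the next. Suppose that their lengths are $T_i$ and that $M=\sum_iT_i+S-1$. Then the slacks satisfy
\begin{equation}\label{eq:slack}
\sum_i s_i\le S-1.
\end{equation}
Conversely, any schedule of one block with slack at most $S-1$ extends to a feasible schedule, in which the other blocks have slack zero.

\subsection{Sets of levels with a common optimum}

\begin{theorem}\label{th:compatible}
A finite nonempty set $\Lambda$ satisfies $R(\Lambda)=1$ if and only if it contains at most one level larger than two.
\end{theorem}

\begin{proof}
If $\Lambda\subseteq\{1,2,L\}$, apply Theorem~\ref{th:free} to a schedule that is optimal for $L$.

Conversely, let $3\le L<L'$ and let $q>L'+1-L$ be an integer. Put two blocks in series, with $M=2q+2$. The first has two rows of $2q$ cells and no further arcs. The cell sizes are $1,2,1,2,\dots$ in one row and $L-2,L-1,L-2,L-1,\dots$ in the other. The second block is a single cell of $L'+1$ jobs.

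By~\eqref{eq:slack}, one block has slack zero. If the first does, its column sizes alternate between $L-1$ and $L+1$, so the overload at level $L$ is at least $q$. If the second does, the overload at level $L'$ is at least one.

Each level can do better on its own. Delaying the second row of the first block by one step gives this block the column sizes $1,L,\dots,L,L-1$. The total overload at level $L$ is then $L'+1-L<q$. Splitting the second block instead gives overload zero at level $L'$. Hence no schedule is optimal for both levels.
\end{proof}

\begin{remark}
In this instance, give probability $1/q$ to $L$ and $1-1/q$ to $L'$. The expected overload is at most $(L'+1-L)/q$ if the level is known in advance, and at least $1-1/q$ otherwise. A price defined through the overload would thus be unbounded as soon as two levels exceed two. This is why $R$ is defined through $F_L$.
\end{remark}

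\subsection{The price of $k$ levels}

\begin{proposition}\label{prop:upper}
Every finite nonempty set $\Lambda$ satisfies $R(\Lambda)\le\max(1,|\Lambda\setminus\{1,2\}|)$ and $R(\Lambda)\le2\kappa(\Lambda)$.
\end{proposition}

\begin{proof}
If $\Lambda$ is partitioned into $g$ groups, one group carries at least a fraction $1/g$ of $\sum_L\alpha_LF_L^*$. For the first bound, use groups with at most one level above two, and apply Theorem~\ref{th:compatible}. For the second, use octaves. If $x$ is optimal for level $2^i$ and $2^i\le L<2^{i+1}$, then $F_L(x)\ge F^*_{2^i}\ge F_L^*/2$.
\end{proof}

\begin{proposition}\label{prop:k}
For every $k\ge1$, the supremum of $R(\Lambda)$ over all sets of $k$ levels is $k$.
\end{proposition}

\begin{proof}
Only the lower bound remains. Let $S\ge2$ be an integer and let $L_i=S^{2i}$ for $1\le i\le k$. Block $i$ has $S$ rows of $T_i=S^{k-i+1}$ cells and no further arcs. A cell whose number is a multiple of $S$ is \emph{heavy} and has $L_i$ jobs. The other cells have one job. Put the blocks in series with $M=\sum_iT_i+S-1$.

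Delay the rows of block $i$ by $0,1,\dots,S-1$ steps respectively. Its heavy cells then lie in distinct columns, so $F^*_{L_i}\ge S^{k+i+1}$.

Now let $x$ be any feasible schedule. The heavy cells of block $j$ contain $S^{k+j+1}$ jobs and occupy at most $(s_j+1)S^{k-j}$ columns. They contribute at most $S^{k+i}$ to $F_{L_i}(x)$ when $j\ne i$, by the first count if $j<i$ and by the second if $j>i$. They contribute at most $(s_i+1)S^{k+i}$ when $j=i$. Each block has at most $S^{k+1}$ other jobs. Hence $F_{L_i}(x)\le(s_i+2k)S^{k+i}$.

Take $\alpha_{L_i}$ proportional to $S^{-i}$. By~\eqref{eq:slack}, $R(I,\alpha)\ge kS/(S+2k^2)$, which tends to $k$ as $S$ grows.
\end{proof}

\section{A tight bound for every set of levels}\label{sec:tight}

The levels in Proposition~\ref{prop:k} are far apart, and that construction only gives a price of order $\log n/\log\log n$. To match Proposition~\ref{prop:upper}, a constant ratio between consecutive levels must suffice.

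Suppose that $L_{i+1}\ge4L_i$ for all $i$. Summing one geometric series over $L_i\le r$ and another over $L_i>r$ gives
\begin{equation}\label{eq:sqrt}
\sum_i\frac{\min(L_i,r)}{\sqrt{L_i}}\le4\sqrt r\qquad(r\ge0).
\end{equation}
The aim is therefore a block in which $\sum_\tau\sqrt{r_\tau}$ is at most proportional to the slack, up to a small additive term. Its heavy cells will be placed along random walks.

Throughout this section, $K\ge2$ is an integer and $S=4^K$. Note that $K\le\sqrt S$.

\subsection{Collisions in a Cauchy walk}

Write $\chi(t)=\exp(2\pi\mathrm it)$. For $a>0$ and $y\in\mathbb Z$, let
\[
g_a(y)=\int_{-1/2}^{1/2}e^{-a|\theta|}\chi(\theta y)\,d\theta=\frac{2a\,(1-(-1)^ye^{-a/2})}{a^2+4\pi^2y^2}.
\]
These numbers are positive and summable. They thus form a symmetric probability distribution with Fourier transform $e^{-a|\theta|}$ on $[-1/2,1/2]$. Moreover,
\begin{equation}\label{eq:tail}
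g_a(y)\le\frac{a}{9y^2}\qquad(y\ne0).
\end{equation}
Let $\xi=(\xi_0,\dots,\xi_{S-1})$ be the random walk with $\xi_0=0$ and independent steps of law $g_{1/K}$. A sum of $t$ steps has law $g_{t/K}$. For an integer sequence $\psi=(\psi_0,\dots,\psi_{S-1})$, set
\[
N_y=|\{v:\xi_v+\psi_v=y\}|,\qquad\varphi(\xi,\psi)=\sum_{y\in\mathbb Z}\sqrt{N_y}.
\]
In the block, $\xi_v$ will be the position of a heavy cell in row $v$, and $\psi_v$ the delay given to that row.

\begin{lemma}\label{lem:cauchy}
If $\psi$ is a fixed nondecreasing integer sequence and $s=\psi_{S-1}-\psi_0$, then
\[
\mathbb E\,\varphi(\xi,\psi)\le400\,(s+S/K).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: last visits.} The argument starts with the classical decomposition according to the last visit, as used for the range of a walk by \citet{DE}. Fix $p\in(0,1]$. Mark each index with probability $p$, independently of the other indices and of the walk. Say that $v$ and $w$ \emph{collide} if $\xi_v+\psi_v=\xi_w+\psi_w$, and let $\gamma_{vw}$ be the probability of this event. Let $u_v=u_v(p)$ be the probability that no marked $w>v$ collides with $v$.

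Count the values $\xi_v+\psi_v$ taken by marked indices, each at its last marked index. This gives
\[
\mathbb E\sum_y\bigl(1-(1-p)^{N_y}\bigr)=p\sum_vu_v.
\]
For an integer $N\ge1$ and $p\le1/N$, one has $1-(1-p)^N\ge pN/2$. It follows that $\sqrt N\le\int_0^1(1-(1-p)^N)p^{-3/2}\,dp$, and therefore
\begin{equation}\label{eq:integral}
\mathbb E\,\varphi(\xi,\psi)\le\int_0^1p^{-1/2}\sum_vu_v(p)\,dp.
\end{equation}
By independence of the steps, an index $w>v$ is the last marked index colliding with $v$ with probability $p\gamma_{vw}u_w$. Thus $1=u_v+p\sum_{w>v}\gamma_{vw}u_w$. Multiply by $u_v$ and sum over $v$. Since $\gamma$ is symmetric and $\gamma_{vv}=1$,
\[
\sum_vu_v=\Bigl(1-\frac p2\Bigr)\sum_vu_v^2+\frac p2\sum_{v,w}\gamma_{vw}u_vu_w.
\]
As $p\le1$, this implies
\begin{equation}\label{eq:quadratic}
\sum_vu_v\le2\sum_vu_v-\frac12\sum_vu_v^2-\frac p2\sum_{v,w}\gamma_{vw}u_vu_w.
\end{equation}

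\emph{Step 2: diagonalization.} Integrals without bounds are over $[-1/2,1/2]$. Let
\[
U(\theta,\omega)=\sum_vu_v\,\chi(\theta\psi_v+\omega v),\qquad D(\theta,\omega)=\sum_v\chi(\theta\psi_v+\omega v).
\]
For every $\theta$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_vu_v=\int U\overline D\,d\omega,\qquad\sum_vu_v^2=\int|U|^2\,d\omega,\qquad S=\int|D|^2\,d\omega.
\end{equation}
For $\theta\ne0$ and $a=|\theta|/K$, the Poisson kernel
\[
H(\theta,\omega)=\frac{\sinh a}{\cosh a-\cos2\pi\omega}
\]
is positive and satisfies $\int H\chi(\omega t)\,d\omega=e^{-a|t|}$ for all integers $t$. Since
$\gamma_{vw}=\int e^{-|\theta||v-w|/K}\chi(\theta(\psi_v-\psi_w))\,d\theta$, it follows that
\begin{equation}\label{eq:energy}
\sum_{v,w}\gamma_{vw}u_vu_w=\iint H|U|^2\,d\omega\,d\theta.
\end{equation}

Let $\nu(\theta)=1/(\theta K\ln2)$, which is a probability density on $A=[2^{-K-1},1/2]$. Average~\eqref{eq:parseval} against $\nu$, restrict~\eqref{eq:energy} to $\theta\in A$, and substitute in the right side of~\eqref{eq:quadratic}:
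\[
\sum_vu_v\le\int_A\nu\int\Bigl(2|U||D|-\frac12\Bigl(1+\frac{pH}{\nu}\Bigr)|U|^2\Bigr)d\omega\,d\theta
\le\int_A\nu\int\frac{2|D|^2}{1+pH/\nu}\,d\omega\,d\theta.
\]
The second inequality maximizes the integrand over $|U|$. Insert this in~\eqref{eq:integral}, and use $\int_0^\infty p^{-1/2}(1+\beta p)^{-1}dp=\pi/\sqrt\beta$:
\[
\mathbb E\,\varphi(\xi,\psi)\le2\pi\int_A\nu\int|D|^2\sqrt{\nu/H}\,d\omega\,d\theta.
\]
On $A$, one has $\nu\le2/(\theta K)$ and
\[
\frac1H=\tanh\frac a2+\frac{2\sin^2\pi\omega}{\sinh a}\le\frac{\theta}{2K}+\frac{2K}{\theta}\sin^2\pi\omega.
\]
Hence $\sqrt{\nu/H}\le1/K+2|\sin\pi\omega|/\theta$, and
\begin{equation}\label{eq:Y}
\mathbb E\,\varphi(\xi,\psi)\le\frac{2\pi S}{K}+\frac{8\pi}{K}\,Y,\qquad\text{where }Y=\int_A\frac1{\theta^2}\int|D|^2|\sin\pi\omega|\,d\omega\,d\theta.
\end{equation}

\emph{Step 3: use of monotonicity.} The Fourier series of $|\sin\pi\omega|$ can be written as
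\[
|\sin\pi\omega|=\frac2\pi\sum_{t\ge1}\frac{|1-\chi(t\omega)|^2}{4t^2-1}\le\sum_{t\ge1}\frac{|1-\chi(t\omega)|^2}{4t^2}.
\]
By Parseval's identity,
\[
\int|D|^2|1-\chi(t\omega)|^2\,d\omega=2\min(t,S)+\sum_{0\le v<S-t}4\sin^2\bigl(\pi\theta(\psi_{v+t}-\psi_v)\bigr).
\]
The differences $\psi_{v+t}-\psi_v$ are nonnegative and sum to at most $s\min(t,S)$. Furthermore, $\int_0^\infty4\sin^2(\pi\theta d)\theta^{-2}d\theta=2\pi^2d$ for $d\ge0$, and $\int_A\theta^{-2}d\theta\le2\sqrt S$. Therefore
\[
Y\le(4\sqrt S+2\pi^2s)\sum_{t\ge1}\frac{\min(t,S)}{4t^2}\le(4\sqrt S+2\pi^2s)\,\frac{2+\ln S}{4}.
\]
Since $2+\ln S\le3K$ and $\sqrt S\le S/K$, inequality~\eqref{eq:Y} yields
\[
\mathbb E\,\varphi(\xi,\psi)\le26\pi S/K+12\pi^3s\le400\,(s+S/K).\qedhere
\]
\end{proof}

Lemma~\ref{lem:cauchy} requires $\psi$ to be chosen before the walk, whereas a planner sees the whole instance. This is overcome by making one $\psi$ face many walks. Call a walk \emph{good} if all its steps are at most $S$ in absolute value and the numbers $\xi_v+v$ take at least $S/2$ distinct values.

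\begin{lemma}\label{lem:family}
There is a list $\mathcal W$ of $S^2$ good walks such that every nondecreasing sequence $\psi\in\{0,\dots,S-1\}^S$ satisfies
\[
\sum_{\xi\in\mathcal W}\varphi(\xi,\psi)\le801\,S^2\,(\psi_{S-1}-\psi_0+S/K).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:tail}, some step exceeds $S$ in absolute value with probability at most $2/(9K)\le1/9$. The expected number of pairs $v<w$ with $\xi_v+v=\xi_w+w$ is
\[
\sum_{t=1}^{S-1}(S-t)\,g_{t/K}(t)\le\frac1{9K}\sum_{t=1}^{S-1}\frac{S-t}{t}\le\frac{S\ln S}{9K}<\frac S6.
\]
So there are more than $S/2$ such pairs with probability at most $1/3$. The walk is thus good with probability more than $1/2$, and conditioning on this event at most doubles the bound of Lemma~\ref{lem:cauchy}.

Draw $S^2$ independent walks conditioned to be good. Fix $\psi$, and note that $0\le\varphi(\xi,\psi)\le S$. By Hoeffding's inequality, the average of $\varphi(\xi,\psi)$ over these walks exceeds its mean by more than $S/K$ with probability at most $\exp(-2S^2/K^2)\le e^{-2S}$. There are $\binom{2S-1}{S}<4^S$ sequences $\psi$. With positive probability, this happens for none of them.
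\end{proof}

\subsection{From walks to precedence constraints}

\begin{definition}[Cauchy block]
Let $L\ge S^4$ and $\ell\ge S^3$ be integers. The block $\mathcal B(L,\ell)$ has rows $0,\dots,S-1$ and length $T=\ell S^2(2S^2+1)$. Cell $t$ of row $v$ is denoted $(v,t)$.
\begin{itemize}
\item[-] The numbers $0,\dots,T-1$ are cut into $\ell$ equal intervals, called \emph{periods}. Each period is cut into $S^2$ intervals of length $2S^2+1$, called \emph{segments}, one for each walk of $\mathcal W$.
\item[-] In a segment with center $t_0$ and walk $\xi$, the cells $(v,t_0+\xi_v)$ are \emph{heavy} and have $L$ jobs. All other cells are \emph{light} and have one job.
\item[-] Every job of $(v,t)$ precedes every job of $(v,t+1)$ and of $(v+1,t+1)$, whenever these cells exist.
\end{itemize}
\end{definition}

A good walk satisfies $|\xi_v|+v<S^2$. In particular, the two neighbors of a heavy cell in its row are light cells of the same segment.

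For a set of jobs $J'$, let
\[
\Phi(x,J')=\sum_\tau\sqrt{|\{j\in J':x_j=\tau\}|}.
\]
This quantity is subadditive in $J'$.

\begin{lemma}\label{lem:block}
The block $\mathcal B=\mathcal B(L,\ell)$ has the following properties.
\begin{itemize}
\item[(i)] It has a schedule $x$ with slack $S-1$ and $F_L(x)\ge\ell LS^3/2$.
\item[(ii)] Each of its schedules $x$ with slack $s\le S-1$ satisfies $\Phi(x,\mathcal B)\le805\,\ell\sqrt L\,S^2(s+S/K)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Schedule cell $(v,t)$ at time $t+v$. All precedence constraints hold. The heavy cells of a segment occupy at least $S/2$ columns, all at distance less than $S^2$ from its center. The $\ell S^2$ segments thus yield at least $\ell S^3/2$ distinct columns of size at least $L$.

(ii) Let the block begin at time $0$. Choose one job in each cell $(v,t)$, and let $t+\delta_v(t)$ be its starting time. Then
\[
0\le\delta_v(t)\le s,\qquad\delta_v(t)\le\delta_v(t+1),\qquad\delta_v(t)\le\delta_{v+1}(t+1).
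\]
Call a period \emph{steady} if every $\delta_v$ is constant on it. Each $\delta_v$ increases at most $s$ times, so at most $S^2$ periods are not steady. The jobs are divided into three groups.

\emph{Heavy cells of steady periods.} In a steady period, let $\psi_v$ be the value of $\delta_v$. The sequence $\psi$ is nondecreasing, with values in $\{0,\dots,s\}$. Every job of a heavy cell $(v,t)$ starts exactly at $t+\psi_v$, because its two light neighbors start at $t\pm1+\psi_v$. The heavy cells of a segment with walk $\xi$ therefore have $\Phi$-value $\sqrt L\,\varphi(\xi,\psi)$. By Lemma~\ref{lem:family}, this group contributes at most $801\,\ell\sqrt L\,S^2(s+S/K)$.

\emph{Heavy cells of other periods.} There are at most $S^5$ such cells. Each occupies at most $S$ columns, so it contributes at most $\sqrt{SL}$ by the Cauchy--Schwarz inequality. The total is at most $S^{11/2}\sqrt L\le\ell\sqrt L\,S^3/K$, since $\ell\ge S^3$.

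\emph{Light cells.} A column contains at most one light cell of each row. This group contributes at most $(T+s)\sqrt S\le3\ell S^{9/2}\le3\ell\sqrt L\,S^3/K$, since $L\ge S^4$.

Adding the three bounds proves (ii).
\end{proof}

\subsection{The price of uncertainty}

\begin{proposition}\label{prop:lower}
Let $L_1,\dots,L_K$ be levels with $L_1\ge S^4$ and $L_{i+1}\ge4L_i$. There are an instance $I$ and a distribution $\alpha$ on these levels such that $R(I,\alpha)\ge K/25760$. If $L_i=4^{i-1}S^4$, the instance has at most $S^{15}$ jobs.
\end{proposition}

\begin{proof}
Let $Z=S^3\sqrt{L_K}$ and $\ell_i=\lceil Z/\sqrt{L_i}\,\rceil$. Then $\ell_i\ge S^3$ and $Z\le\ell_i\sqrt{L_i}\le2Z$. Put the blocks $\mathcal B(L_i,\ell_i)$ in series, and let $M$ be their total length plus $S-1$. Take $\alpha_{L_i}$ proportional to $1/\sqrt{L_i}$. Lemma~\ref{lem:block}(i) gives
\[
\sum_{i=1}^K\frac{F^*_{L_i}}{\sqrt{L_i}}\ge\frac{KZS^3}{2}.
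\]
For any feasible schedule $x$, inequality~\eqref{eq:sqrt}, Lemma~\ref{lem:block}(ii) and inequality~\eqref{eq:slack} give in turn
\[
\sum_{i=1}^K\frac{F_{L_i}(x)}{\sqrt{L_i}}\le4\,\Phi(x,J)\le6440\,ZS^2\sum_{i=1}^K\Bigl(s_i+\frac SK\Bigr)\le12880\,ZS^3.
\]
The bound on $R(I,\alpha)$ follows.

If $L_i=4^{i-1}S^4$, then $L_i\le S^5$ and $\ell_i\le S^4$. Each block then has at most $3S^9$ cells, so $n\le3KS^{14}\le S^{15}$.
\end{proof}

\begin{theorem}\label{th:price}
There is an absolute constant $c>0$ such that every finite nonempty set of levels $\Lambda$ satisfies
\[
c\,\kappa(\Lambda)\le R(\Lambda)\le2\,\kappa(\Lambda).
\]
Furthermore, the supremum of $R(I,\alpha)$ over all instances with at most $n$ jobs and all finitely supported distributions is $\Theta(\log n)$.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\Lambda)$. The upper bound is in Proposition~\ref{prop:upper}. Since $R(\Lambda)\ge1$, it suffices to prove the lower bound for $\kappa\ge22$. Choose levels $\lambda_0<\dots<\lambda_{\kappa-1}$ of $\Lambda$ in distinct octaves. Then $\lambda_j\ge2^j$ and $\lambda_{j+3}\ge4\lambda_j$. Let $K=\lfloor\kappa/11\rfloor$ and $L_i=\lambda_{8K+3(i-1)}$ for $1\le i\le K$. As $L_1\ge2^{8K}=S^4$, Proposition~\ref{prop:lower} applies and gives $R(\Lambda)\ge K/25760$.

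With at most $n$ jobs, every level above $n$ can be replaced by $n$ without changing any $F_L(x)$. The price is thus at most $2(1+\log_2n)$. Conversely, for $n\ge2^{60}$, apply the last part of Proposition~\ref{prop:lower} with $K=\lfloor(\log_2n)/30\rfloor$.
\end{proof}

\begin{remark}\label{rem:random}
The same bounds hold when an adversary picks the level and the planner may randomize, the adversary not seeing the outcome. Choosing uniformly an octave $[2^i,2^{i+1})$ that meets $\Lambda$ and optimizing for $2^i$ gives $\mathbb E\,F_L(x)\ge F_L^*/(2\kappa(\Lambda))$ for every $L\in\Lambda$. Conversely, averaging over $\alpha$ shows that every random schedule has $\mathbb E\,F_L(x)\le F_L^*/R(I,\alpha)$ for some $L\in\Lambda$.
\end{remark}

\section{Summary of results}\label{sec:summary}

Table~\ref{tab:summary} collects the values of the price. In each line, the worst case is taken over all instances, distributions and sets of levels of the stated kind.

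\begin{table}[h]
\centering
\caption{Price of uncertainty for UET jobs with unit consumptions, precedence constraints and a deadline}
\label{tab:summary}
\medskip
\begin{tabular}{|l|c|l|}
\hline
Possible levels & Worst-case price & Reference\\
\hline\hline
A subset of $\{1,2,L\}$ & $1$ & Th.~\ref{th:free} and~\ref{th:compatible}\\
A given set with two levels above two & $>1$ & Th.~\ref{th:compatible}\\
The worst sets of $k$ levels & $k$ & Prop.~\ref{prop:k}\\
A given finite set $\Lambda$ & $\Theta(\kappa(\Lambda))$ & Th.~\ref{th:price}\\
The set $\{1,\dots,L\}$ & $\Theta(\log L)$ & Th.~\ref{th:price}\\
All levels, with at most $n$ jobs & $\Theta(\log n)$ & Th.~\ref{th:price}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For UET jobs with unit consumptions and precedence constraints, level two is more than a tractable case: it can always be optimized at no cost to the other levels. From level three on, levels compete for spare time steps. In the worst case, each further octave of uncertainty adds a constant to the price on average. The constant obtained in the lower bound is very small, and no attempt was made to optimize it.

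Two questions are left open. The first is the exact value of $R(\Lambda)$ for small sets such as $\{3,4\}$. The second concerns a deterministic planner facing an adversary. Remark~\ref{rem:random} shows that a factor $\Omega(\log n)$ is unavoidable, but the matching upper bound uses randomization. Does every instance have one schedule that is within a factor $O(\log n)$ of the optimum at all levels at once?

\end{document}
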